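# How much does semantic similarity help? Minimax rates for double-kernel treatment effect models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models produce more treatments than an experiment can test one at a time, so information must be shared among similar treatments and similar users. Shi et al. (2025) do this by modeling the treatment effect as an inner product of two kernel representations. Their error bound, however, grows with the numbers of treatments and users and does not involve the kernels. We determine the minimax risk of their model, up to universal constants, for arbitrary kernel spectra, every rank and every sample size. The upper bound needs only a bounded conditional second moment, and the lower bound matches it whenever the effects are bounded on the same scale. The formula shows that learning both representations costs no more than learning one when the other is revealed. A single polynomial-time estimator adapts to the rank and norm of the effect and needs no consistent baseline model. We also treat unknown user distributions, prove exponential deviation bounds, and derive consequences for online experiments.

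## 1 Introduction

When headlines or images are written by a generative model, the scarce resource in a randomized experiment is the supply of users. Many variants are close in meaning, and an efficient analysis should exploit this.

Shi et al. (2025) propose the model $\tau(z,x)=\sum_{k\le r}g_k(z)h_k(x)$ for the effect of treatment $z$ on a user with covariates $x$. The factors lie in two reproducing kernel Hilbert spaces (RKHSs). Their main result (Theorem 4.2 there) concerns $n$ uniform draws from $d_1$ treatments and $d_2$ users. With $d=d_1+d_2$ and sub-exponential noise, it bounds the mean squared error by a constant times

$$
r\max\Big\{\frac{d\log d}{n},\ \frac1n\sum_{i=1}^n(\hat m(x_i)-m(x_i))^2\Big\},\tag{1}
$$

where $\hat m$ estimates the baseline outcome $m$. This bound is the same whether the treatments are paraphrases or unrelated, and it is uninformative when $d>n$. The authors leave infinite-dimensional bases open.

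Two questions follow: (i) how does the best possible error depend on the kernels, and (ii) can that error be attained efficiently? Let $(\mu_j)$ and $(\nu_k)$ be the kernel eigenvalues, and put $\rho_\mu(w)=\max_j\min\{\sigma^2j/n,\ w\mu_j\}$, where $\sigma$ is the outcome scale. For effects of rank at most $r$ with $\frac12\sum_k(\|g_k\|^2+\|h_k\|^2)\le R$ in the RKHS norms, we show that the rate is

$$
\sup_{\substack{s_1\ge\dots\ge s_r\ge0\\ s_1+\dots+s_r\le R}}\ \sum_{k=1}^r\big\{\rho_\mu(s_k^2\nu_k)+\rho_\nu(s_k^2\mu_k)\big\}.
$$

Our contributions are the following.

1. **Matching upper and lower bounds** with universal constants, for this class and more general ones (Theorem 4.3). They require no eigenvalue decay law, incoherence or condition number.
2. **An adaptive estimator** that runs in $O(n^3)$ time, with variants for an unknown user distribution (Theorem 4.4) and for exponential confidence (Theorem 4.5).
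3. **Sharper guarantees in the original finite setting.** The baseline term in (1) can be removed, and uninformative kernels cost only a constant factor (Corollary 4.6). The regret bound also improves (Corollary 5.1).

## 2 Related Work and Background

**Effects of structured treatments.** Nie and Wager (2021) estimate heterogeneous effects by residualizing, and Kaddour et al. (2021) extend this to factorized effects. We use the same orthogonality between centered treatment features and functions of the user.

**Matrix completion.** The proof of (1) follows Negahban and Wainwright (2012). Koltchinskii et al. (2011) prove a lower bound of order $rd/n$. Upper bounds without the logarithm appear in Keshavan et al. (2010), and in Liu and Weng (2024) for nuclear-norm estimators with $n\gtrsim\min(d_1,d_2)\log^4d$. The rate $rd/n$ itself is therefore not new.

**Side information.** Abernethy et al. (2009) introduced spectral penalties for operators between two RKHSs. For finite-dimensional features, Yang and Ma (2026) obtain errors governed by the feature dimension, with incoherence, condition-number and logarithmic factors. Ledent et al. (2021) and Agarwal et al. (2026) split the matrix into four parts along feature or sieve spaces. Our blocks are a multiresolution version of that split.

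**Low-rank nonparametric models.** The closest results are those of Kanagawa et al. (2016) and Suzuki et al. (2016), who study sums of products of RKHS functions with polynomially decaying eigenvalues. Their bounds add one single-kernel rate for each factor, and the algorithm of Suzuki et al. needs a good initialization. Lin (2000) treats tensor-product Sobolev spaces. Chhor et al. (2024) treat smooth low-rank densities, up to logarithms. General theory expresses minimax rates through metric entropy (Yang and Barron, 1999) but leaves the entropy to be computed. We know of no earlier evaluation of the rate for arbitrary spectra, rank and radius.

**Techniques we borrow.** Blockwise shrinkage is classical (Cavalier and Tsybakov, 2001), and Matsuda (2024) applies it to singular values. Our halving step is modeled on median elimination (Even-Dar et al., 2006) and on the recursive dimension reduction of Lai et al. (2016). We also use linear aggregation (Nemirovski, 2000), hyperrectangle lower bounds (Donoho et al., 1990) and uniform median-of-means estimation (Lugosi and Mendelson, 2019).

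## 3 Problem description

### 3.1 Setup

**Notation.** An *array* is a real matrix indexed by $\mathbb N^2$. For a square-summable array $A$, let $s(A)=(s_1(A),s_2(A),\dots)$ be its singular values in decreasing order, and let $e_k(A)=\sum_{i>k}s_i(A)^2$. We write $D_\mu=\operatorname{diag}(\mu_j)$. The letters $c,C$ denote positive universal constants.

**The experiment.** We observe $n$ independent copies of $(z,x,y)$, where $z\sim P_Z$ and $x\sim P_X$ are independent and

$$
y=m(x)+\tau(z,x)+\epsilon,\qquad m(x)=\mathbb E[y\mid x],\qquad \mathbb E[\epsilon\mid z,x]=0 .
$$

Thus $\tau$ is centered in $z$, as in Shi et al., and $\tau(z,x)-\tau(z',x)$ is the conditional average effect of $z$ against $z'$. Error is measured in the norm $\|\cdot\|$ of $L^2(P_Z\otimes P_X)$. Both marginals are known, except in Theorem 4.4.

**Assumption 3.1.** For a fixed function $m_0$ and a known $\sigma>0$, we have $\mathbb E[(y-m_0(x))^2\mid z,x]\le\sigma^2$.

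Unless stated otherwise, $m_0$ is known. It need not be close to $m$: for click data, take $m_0=\sigma=1/2$. The assumption implies $\int\tau(z,x)^2P_Z(dz)\le\sigma^2$ and $|\tau|\le2\sigma$. Throughout,

$$\eta=\sigma^2/n.$$

**The kernels.** The two kernels have pointwise expansions

$$
\mathcal K_g(z,z')=\sum_j\mu_ju_j(z)u_j(z'),\qquad \mathcal K_h(x,x')=\sum_k\nu_kv_k(x)v_k(x'),
$$

with orthonormal eigenfunctions and nonincreasing summable eigenvalues. We take $\mathcal K_g$ to be centered, so that $\int u_j\,dP_Z=0$. Nothing is lost, since centering a function and its kernel does not increase the RKHS norm.

On finite sets we complete $(u_j)$ to a basis of the centered functions and $(v_k)$ to a basis of all functions, using eigenvalue zero. Finite lists are padded with zero functions and zero eigenvalues. For an array $A$ put $f_A=\sum_{j,k}A_{jk}u_j(z)v_k(x)$, so that $\|f_A\|\le\|A\|_F$. We assume $\tau=f_\Gamma$, where $\Gamma_{jk}=\langle\tau,u_jv_k\rangle$.

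**Classes of effects.** Let $\mathcal S$ be a nonempty bounded subset of $\ell_2$ consisting of nonincreasing nonnegative sequences. Call $\mathcal S$ *solid* if, whenever $s\in\mathcal S$, it contains every nonincreasing nonnegative $t$ with

$$\sum_{i>k}t_i^2\le\sum_{i>k}s_i^2\qquad\text{for all }k\ge0.$$

Define

$$
\mathcal T(\mathcal S)=\big\{f_\Gamma:\ \Gamma=D_\mu^{1/2}\Theta D_\nu^{1/2},\ \ s(\Theta)\in\mathcal S\big\}.
$$

For $1\le r\le\infty$ and $0<q\le2$, the set

$$\mathcal S(r,q,R)=\Big\{s:\ s_k=0\text{ for }k>r,\ \ \sum_k s_k^q\le R^q\Big\}$$

is solid (Appendix A). By the variational formula for the nuclear norm, $q=1$ gives exactly the class in the introduction. The case $q=2$, $r=\infty$ is the ball of the product kernel.

### 3.2 Warmup: a single kernel

Suppose the effect is a function $g(z)$ with squared RKHS norm at most $w$. Estimating its first $j$ coefficients costs $j\eta$, and discarding the rest costs at most $w\mu_{j+1}$. Balancing the two gives the classical rate

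$$\rho_\mu(w)=\max_{j\ge1}\min\{j\eta,\ w\mu_j\}.$$

Define $\rho_\nu$ in the same way.

### 3.3 Warmup: one representation is revealed

Suppose we are told that $\tau=\sum_kg_k(z)v_k(x)$, with $\|g_k\|_{\mathcal K_g}^2\le s_k^2\nu_k$ for some $s\in\mathcal S$. This is a collection of single-kernel problems, with total rate $\sum_k\rho_\mu(s_k^2\nu_k)$. Exchanging the two sides and choosing the hardest $s$ leads to

$$
\mathfrak R_n(\mathcal S)=\sup_{s\in\mathcal S}\ \sum_{k\ge1}\big\{\rho_\mu(s_k^2\nu_k)+\rho_\nu(s_k^2\mu_k)\big\}.\tag{2}
$$

In the full problem neither representation is known or aligned with the eigenfunctions. We show next that this costs only a constant factor.

## 4 Learning with two kernels

### 4.1 Blockwise estimation

#### 4.1.1 Blocks and moment arrays

Let $I_l=[2^l,2^{l+1})\cap\mathbb N$. Partition $\mathbb N^2$ into the *treatment blocks* $I_l\times[1,2^{l+1})$, $l\ge0$, and the *user blocks* $[1,2^l)\times I_l$, $l\ge1$. A block $b$ at level $l$ fits in a square of side $J_b=2^{l+1}$.

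Write $B_b$ for the restriction of an array $B$ to $b$, and put $\operatorname{df}(B)=\sum_bJ_b\operatorname{rank}(B_b)$. The best tradeoff between approximation error and degrees of freedom is

$$
\Lambda_n(\Gamma)=\min_B\big\{\|\Gamma-B\|_F^2+\eta\operatorname{df}(B)\big\}=\sum_b\sum_i\min\{s_i(\Gamma_b)^2,\ \eta J_b\}.\tag{3}
$$

If $n<2^{12}$ our estimate is zero. Otherwise, take disjoint batches of sizes $n_t=\lfloor n/(2t^2)\rfloor$ for $1\le t\le2\log_2n+3$. All these $t$ satisfy $n\ge4t^2$. Set

$$
(Y_t)_{jk}=\frac1{n_t}\sum_{i\in\text{batch }t}(y_i-m_0(x_i))\,u_j(z_i)v_k(x_i).\tag{4}
$$

Since each $u_j$ is centered, $\mathbb EY_t=\Gamma$ whatever $m_0$ is. For finitely supported $A$, Assumption 3.1 gives $\operatorname{Var}\langle Y_t,A\rangle\le\sigma^2\|f_A\|^2/n_t\le4t^2\eta\|A\|_F^2$.

#### 4.1.2 Estimation and an oracle inequality

> **Algorithm 1: Blockwise alternating halving**
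>
> **Input:** arrays $Y_1,Y_2,\dots$ and the number $\eta$.
>
> Set $\hat\Gamma_b=0$ if $J_b>n$. For every other block, restrict the $Y_t$ to $b$ and pad them with zeros to size $J\times J$, where $J=J_b=2^\ell$. Then:
>
> 1. Start from $P_0=Q_0=I$. For $t=0,\dots,2\ell$, compute $M_t=P_tY_{t+3}Q_t$. If $t<2\ell$, update as follows.
>    - For even $t$, let $P_{t+1}$ project onto the leading $\frac12\operatorname{rank}P_t$ left singular vectors of $M_t$, chosen in the range of $P_t$. Keep $Q_{t+1}=Q_t$.
>    - For odd $t$, halve $Q_t$ in the same way using right singular vectors. Keep $P_{t+1}=P_t$.
> 2. Let $\Pi$ be the Frobenius-orthogonal projection onto $\operatorname{span}(M_0,\dots,M_{2\ell})$.
> 3. Set $\hat\Gamma_b=\Pi Y_1$ if $\|\Pi Y_2\|_F^2>\eta J$, and $\hat\Gamma_b=0$ otherwise. Remove the padding.
>
> **Output:** $\hat\Gamma$ and $\hat\tau=f_{\hat\Gamma}$.

**Proposition 4.1.** Let the inputs $Y_t$ be independent arrays with common mean $\Gamma$, where $\|\Gamma\|_F^2\le2\sigma^2$. Suppose that $\operatorname{Var}\langle Y_t,A\rangle\le144\,t^4\eta\|A\|_F^2$ for all finitely supported $A$. Then

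$$\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le C\{\Lambda_n(\Gamma)+\eta\}.$$

*Complexity.* Only the first $n$ eigenfunctions of each kernel are used. Given their values, the cost is $O(n^3)$, counting a singular value decomposition as cubic. This holds because both the block sizes and the ranks of $P_t,Q_t$ form geometric sequences.

*Recovering representations.* If $\Gamma$ has rank at most $r$, replacing $\hat\Gamma$ by its best rank-$r$ approximation at most doubles $\|\hat\Gamma-\Gamma\|_F$. This yields $r$ treatment features and $r$ user features.

### 4.2 Theoretical analysis for general bases

The central step is a deterministic comparison between (3) and (2).

**Proposition 4.2.** If $\mathcal S$ is solid and $s(\Theta)\in\mathcal S$, then $\Lambda_n(D_\mu^{1/2}\Theta D_\nu^{1/2})\le20\,\mathfrak R_n(\mathcal S)$.

The proof cuts $\Theta$ into dyadic bands of rows and adds the squared $k$th singular values across bands. The square roots of these sums again form an element of $\mathcal S$. All resolutions therefore share one budget, which is why no logarithm appears.

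**Theorem 4.3 (Main result).** For every pair of kernels as in Section 3.1, every solid $\mathcal S$ and every $n\ge1$, the following hold.

(a) Under Assumption 3.1, Algorithm 1 with inputs (4), which does not depend on $\mathcal S$, satisfies
$$\mathbb E\|\hat\tau-\tau\|^2\le C\{\mathfrak R_n(\mathcal S)+\eta\}\qquad\text{for all }\tau\in\mathcal T(\mathcal S).$$

(b) If $m=m_0$ and the noise is independent $N(0,\sigma^2/2)$, every estimator $\tilde\tau$ satisfies
$$\sup_{\tau\in\mathcal T(\mathcal S)}\mathbb E\|\tilde\tau-\tau\|^2\ge c\,\mathfrak R_n(\mathcal S).$$

(c) Suppose $|\tau|\le\sigma/2$ for all $\tau\in\mathcal T(\mathcal S)$. Then the minimax risk over all models satisfying Assumption 3.1 with $\tau\in\mathcal T(\mathcal S)$ lies between $c\,\mathfrak R_n(\mathcal S)$ and $C\,\mathfrak R_n(\mathcal S)$.

The condition in (c) holds for $\mathcal S(r,q,R)$ whenever both kernels are bounded by one and $R\le\sigma/2$. Part (a) is also stable under misspecification. By (3) and Propositions 4.1–4.2, an effect $f_\Gamma$ at distance $\Delta$ from $\mathcal T(\mathcal S)$ adds at most $C\Delta^2$ to the bound.

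An experimenter chooses $P_Z$ but may not know $P_X$, and hence may not know $\nu_k$ or $v_k$. Put $\beta=\mu_1\sup_{s\in\mathcal S}\|s\|_2^2$, which equals $\mu_1R^2$ for $\mathcal S(r,q,R)$.

**Theorem 4.4 (Unknown user distribution).** Suppose that Assumption 3.1 holds, $\mathcal S$ is solid, $\mathcal K_h(x,x)\le1$, $n\ge2$ and $\beta$ is known. There is a polynomial-time estimator, using $3n$ observations and no knowledge of $P_X$, such that

$$\mathbb E\|\hat\tau-\tau\|^2\le C\Big\{\mathfrak R_n(\mathcal S)+\frac{\sigma^2+\beta\log n}{n}\Big\}\qquad\text{for all }\tau\in\mathcal T(\mathcal S).$$

The bound (1) is stated at exponential confidence and allows a fitted baseline. A median-of-means estimator has both features, although we do not claim that it runs in polynomial time.

**Theorem 4.5 (Deviations).** Suppose that Assumption 3.1 holds, with $m_0$ possibly unknown. Let $\hat m$ be any function, which may depend on the data. Given $\Omega\ge0$ and $\delta\in(0,1)$, there is an estimator $\tilde\tau$ such that, whenever $\Lambda_n(\Gamma)\le\Omega$, with probability at least $1-\delta$,

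$$\|\tilde\tau-\tau\|^2\le C\Big\{\Omega+\eta\log\frac e\delta+\frac1n\sum_i(\hat m(x_i)-m_0(x_i))^2\Big\}.$$

On $\mathcal T(\mathcal S)$ one may take $\Omega=20\,\mathfrak R_n(\mathcal S)$.

### 4.3 Consequences for fixed bases

**Corollary 4.6.** Let $P_Z$ and $P_X$ be uniform on $d_1$ and $d_2$ points, and let the kernels be arbitrary. Suppose the matrix of values of $\tau$ has rank at most $r$, and $\mathbb E[(y-m(x))^2\mid z,x]\le\sigma^2$. No condition is placed on $m$.

(a) If $n\ge d_2$, a polynomial-time estimator that uses no baseline model satisfies
$$\mathbb E\|\hat\tau-\tau\|^2\le C\{\Lambda_n(\Gamma)+\eta\}\le C'\,\frac{\sigma^2rd}{n}.$$
It also satisfies the bound in Theorem 4.3(a) for every solid $\mathcal S$ with $\tau\in\mathcal T(\mathcal S)$.

(b) Given $r$ and any $\hat m$, the estimator of Theorem 4.5 satisfies, with probability at least $1-e^{-d\log d}$,
$$\|\tilde\tau-\tau\|^2\le C\Big\{\frac{\sigma^2d\,(r+\log d)}{n}+\frac1n\sum_i(\hat m(x_i)-m(x_i))^2\Big\}.$$

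Here $\|\cdot\|^2$ is the normalized Frobenius loss used by Shi et al. Part (b) improves (1) at the same confidence and with only finite noise variance. The product $r\log d$ becomes a sum, and the baseline error loses its factor $r$. Part (a) removes the baseline error altogether. When $n<d_2$, the zero estimate already has error at most $\sigma^2d/n$.

## 5 Online Experimentation

Let $P_Z$ be uniform on $d_1$ treatments, and let $T$ users arrive independently from $P_X$. We use the explore-then-commit design of Shi et al.: randomize the first $n$ users, run Algorithm 1, and give each later user a maximizer of $\hat\tau(\cdot,x)$. Regret is measured against the best treatment for each user.

**Corollary 5.1.** Under Assumption 3.1,

$$\mathbb E[\mathrm{Regret}]\le2\sigma n+CT\sqrt{d_1\{\Lambda_n(\Gamma)+\eta\}}.$$

For rank $r$ and $d_2$ users, a suitable $n$ gives $\mathbb E[\mathrm{Regret}]\le C\sigma T^{2/3}(r\,d\,d_1)^{1/3}$.

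The corresponding high-probability bound of Shi et al. is of order $T^{2/3}d\,(r\log d)^{1/3}$. On $\mathcal T(\mathcal S)$, Proposition 4.2 removes the number of users from our bound entirely. We make no claim of optimality in $T$.

## 6 Evaluation of the rate

**Corollary 6.1.** Let $\mathcal S=\mathcal S(r,q,R)$ and $\kappa=nR^2/\sigma^2\ge e$. Then $\mathfrak R_n(\mathcal S)$ has the orders below. Constants may depend on $q$ and the decay parameters, but not on $n,r,R,\sigma,p_1,p_2$.

| | Spectra | Class | Order of $\mathfrak R_n(\mathcal S)$ |
|---|---|---|---|
| (i) | $\mu_j\asymp j^{-2\alpha}$, $\nu_k\asymp k^{-2\alpha'}$, $\frac12<\alpha\le\alpha'$ | $q<2$ | $\eta\,\kappa^{1/(2\alpha+1)}$ |
| (ii) | as in (i), with $\alpha=\alpha'$ | $q=2$, $r^{2\alpha+2}\le\kappa$ | $\eta\,\kappa^{1/(2\alpha+1)}(\log2r)^{2\alpha/(2\alpha+1)}$ |
| (iii) | $\mu_j\asymp e^{-\alpha j}$, $\nu_k\asymp e^{-\alpha'k}$, $\alpha,\alpha'>0$ | any $q$ | $\eta\min\{r,\log\kappa\}\log\kappa$ |
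| (iv) | $\mu_j=1_{j\le p_1}$, $\nu_k=1_{k\le p_2}$, $p_1\ge p_2$ | $q=1$ | $\min\{(r\wedge p_2)p_1\eta,\ R\sqrt{p_1\eta},\ R^2\}$ |

Formula (2) is symmetric, so the orderings in (i) and (iv) are no restriction. In (i), at a fixed norm budget, the rank has no effect, and personalization is as cheap as regression with the rougher kernel alone. Row (ii) shows how the logarithm in the tensor-product rate of Lin (2000) emerges as the rank grows. In (iii), the rank matters only until it reaches $\log\kappa$. Row (iv) recovers the familiar finite-dimensional regimes.

## 7 Conclusion

*Summary.* Formula (2) measures what two kernels contribute to a randomized experiment. For bounded classes it is the minimax risk up to universal constants. One polynomial-time estimator attains it on all solid classes at once, up to the parametric term $\sigma^2/n$.

*Limitations and future directions.* First, our estimators differ from the penalized least squares program of Shi et al., and we do not determine whether that program attains (2). Second, $\sigma$ bounds the signal as well as the noise, so the nearly noiseless regime is not characterized. Third, the deviation bound is not accompanied by an efficient algorithm. Fourth, the constants are not optimized, and we report no numerical experiments.

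## References

- Abernethy, J., Bach, F., Evgeniou, T., and Vert, J.-P. (2009). A new approach to collaborative filtering: operator estimation with spectral regularization. *JMLR*.
- Agarwal, A., Choi, J., and Yuan, M. (2026). Flexible matrix estimation with side information. arXiv:2603.24833.
- Candès, E. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*.
- Cavalier, L. and Tsybakov, A. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.*
- Chhor, J., Klopp, O., and Tsybakov, A. (2024). Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv:2404.17209.
- Donoho, D., Liu, R., and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.*
- Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
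- Hsu, D., Kakade, S., and Zhang, T. (2012). Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electron. Commun. Probab.*
- Kaddour, J., Zhu, Y., Liu, Q., Kusner, M., and Silva, R. (2021). Causal effect inference for structured treatments. *NeurIPS*.
- Kanagawa, H., Suzuki, T., Kobayashi, H., Shimizu, N., and Tagami, Y. (2016). Gaussian process nonparametric tensor estimator and its minimax optimality. *ICML*.
- Keshavan, R., Montanari, A., and Oh, S. (2010). Matrix completion from noisy entries. *JMLR*.
- Koltchinskii, V., Lounici, K., and Tsybakov, A. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*
- Lai, K., Rao, A., and Vempala, S. (2016). Agnostic estimation of mean and covariance. *FOCS*.
- Ledent, A., Alves, R., and Kloft, M. (2021). Orthogonal inductive matrix completion. *IEEE Trans. Neural Netw. Learn. Syst.*
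- Lin, Y. (2000). Tensor product space ANOVA models. *Ann. Statist.*
- Liu, D. and Weng, H. (2024). Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.
- Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to general norms. *Probab. Theory Relat. Fields*.
- Matsuda, T. (2024). Adapting to general quadratic loss via singular value shrinkage. *IEEE Trans. Inf. Theory*.
- Negahban, S. and Wainwright, M. (2012). Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *JMLR*.
- Nemirovski, A. (2000). *Topics in Non-Parametric Statistics*. Saint-Flour lecture notes, Springer.
- Nie, X. and Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*.
- Shi, L., Arbour, D., Addanki, R., Sinha, R., and Feller, A. (2025). Leveraging semantic similarity for experimentation with AI-generated treatments. *NeurIPS*; arXiv:2510.21119.
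- Suzuki, T., Kanagawa, H., Kobayashi, H., Shimizu, N., and Tagami, Y. (2016). Minimax optimal alternating minimization for kernel nonparametric tensor learning. *NeurIPS*.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*
- Yang, Y. and Ma, C. (2026). Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.

## A Standard tools

**Singular values.** We use four facts about square-summable arrays.

- (Eckart–Young) $e_k(A)=\min_{\operatorname{rank}B\le k}\|A-B\|_F^2$.
- (Ky Fan) $\sum_{i\le k}s_i(A)^2=\max\|AV\|_F^2$, over $V$ with $k$ orthonormal columns.
- $s_{i+j-1}(AB)\le s_i(A)s_j(B)$, and multiplying by a contraction increases no singular value.
- For nonincreasing nonnegative $s\in\ell_2$ and $\lambda>0$,
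$$\sum_i\min(s_i^2,\lambda)=\min_{k\ge0}\Big\{k\lambda+\sum_{i>k}s_i^2\Big\}.\tag{5}$$

The first and last give the equality in (3).

**Solidity of $\mathcal S(r,q,R)$.** Let the tail sums of $t^2$ be at most those of $s^2$. The rank constraint and the case $q=2$ are immediate. By (5), $\sum_i\min(t_i^2,\lambda)\le\sum_i\min(s_i^2,\lambda)$ for all $\lambda$. For $q<2$, the integral $\int_0^\infty\min(w,\lambda)\lambda^{q/2-2}d\lambda$ is a fixed positive multiple of $w^{q/2}$. Integrating gives $\sum t_i^q\le\sum s_i^q$.

**Testing** (Tsybakov, 2009, Chapter 2). The two error probabilities of any test between laws $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P,Q)}$.

**Covering** (Candès and Plan, 2011, Lemma 3.1). For $0<\varepsilon<1$, the set of $p_1\times p_2$ matrices of rank at most $k$ and unit Frobenius norm contains an $\varepsilon$-net of size at most $(9/\varepsilon)^{(p_1+p_2+1)k}$.

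**Matrix Bernstein** (Hsu et al., 2012). Let $X_i$ be i.i.d. centered symmetric matrices with $\lambda_{\max}(X_i)\le\bar b$, $\lambda_{\max}(\mathbb EX_i^2)\le\bar v$ and $\operatorname{tr}\mathbb EX_i^2\le\bar v\bar k$. For $t>0$,

$$\mathbb P\Big\{\lambda_{\max}\Big(\frac1n\sum_iX_i\Big)>\sqrt{\frac{2\bar vt}n}+\frac{\bar bt}{3n}\Big\}\le\frac{\bar k\,t}{e^t-t-1}.$$

The bound is dimension-free, so it extends to operators on $\ell_2$ by taking increasing finite-dimensional compressions. It is used only for Theorem 4.4.

## B Technical proofs

### B.1 Proof of Proposition 4.1

Fix a block with $J=2^\ell\le n$, and let $G$ be the padded matrix $\Gamma_b$. Put

$$G_t=P_tGQ_t,\qquad E_t=M_t-G_t,\qquad j_t=J2^{-\lfloor t/2\rfloor},\qquad \eta_t=144(t+3)^4\eta .$$

Both $P_t$ and $Q_t$ have rank at most $j_t$, and the one halved at step $t$ has rank exactly $j_t$. Also $\sum_tj_t\eta_t\le CJ\eta$.

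Let $\mathbb E_t$ denote expectation given $Y_3,\dots,Y_{t+2}$, which determine $P_t$ and $Q_t$. Expanding in orthonormal bases of the two ranges gives

$$\mathbb E_tE_t=0,\qquad \mathbb E_t\|E_t\|_F^2\le j_t^2\eta_t.$$

**Step 1. One halving loses little signal.** Fix $k\ge1$ and write $\Phi(A)=\sum_{i\le k}s_i(A)^2$. Suppose $j_t\ge4k$, so that $t<2\ell$. We treat even $t$. The odd case follows by transposition.

Let $V$ contain $k$ leading right singular vectors of $G_t$. Since $G_{t+1}=P_{t+1}G_t$, Ky Fan's formula gives

$$\Phi(G_{t+1})\ge\|P_{t+1}G_tV\|_F^2=\Phi(G_t)-\|(I-P_{t+1})G_tV\|_F^2 .$$

The operator norm of $(I-P_{t+1})M_t$ is $s_{j_t/2+1}(M_t)$. Writing $G_t=M_t-E_t$, we obtain

$$\Phi(G_t)-\Phi(G_{t+1})\le2k\,s_{j_t/2+1}(M_t)^2+2\|E_tV\|_F^2 .$$

Because $V$ is determined by the earlier batches, $\mathbb E_t\|E_tV\|_F^2\le kj_t\eta_t$. Because $k\le j_t/4$, we have $s_{j_t/2+1}(M_t)^2\le4e_k(M_t)/j_t$. Comparing $M_t$ with the best rank-$k$ approximation of $G_t$ gives

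$$\mathbb E_te_k(M_t)\le e_k(G_t)+j_t^2\eta_t\le e_k(G)+j_t^2\eta_t.$$

Together these yield

$$\mathbb E[\Phi(G_t)-\Phi(G_{t+1})]\le\frac{8k}{j_t}e_k(G)+10kj_t\eta_t.\tag{6}$$

**Step 2. Some candidate is accurate.** Let $t_*$ be the first index with $j_{t_*}<4k$. It is deterministic, and it exists because $j_{2\ell}=1$. Each value of $j_t$ occurs at most twice, so $\sum_{t<t_*}1/j_t\le1/k$.

The map $A\mapsto P_tAQ_t$ is an orthogonal projection, and $G_0=G$. Hence

$$\|G-G_{t_*}\|_F^2=\|G\|_F^2-\|G_{t_*}\|_F^2\le e_k(G)+\Phi(G_0)-\Phi(G_{t_*}).$$

Moreover $\mathbb E\|E_{t_*}\|_F^2\le4kj_{t_*}\eta_{t_*}$, and $E_{t_*}$ is orthogonal to $G-G_{t_*}$. Summing (6) gives

$$\mathbb E\|G-\Pi G\|_F^2\le\mathbb E\|G-M_{t_*}\|_F^2\le9e_k(G)+CkJ\eta\qquad(k\ge1).\tag{7}$$

**Step 3. Aggregation and thresholding.** Condition on $\Pi$. Put $\lambda^2=\eta J$, $\theta=\|\Pi G\|_F$ and $v=144\cdot16\,(2\ell+1)\eta$. Then $\mathbb E\|\Pi(Y_i-G)\|_F^2\le v\le C\lambda^2$ for $i=1,2$.

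Let $\pi$ be the conditional probability that $\|\Pi Y_2\|_F>\lambda$. By independence of $Y_1$ and $Y_2$, the conditional risk on the block is at most

$$\|G-\Pi G\|_F^2+\pi v+(1-\pi)\theta^2.\tag{8}$$

If $\theta>2\lambda$, Markov's inequality gives $1-\pi\le4v/\theta^2$. So in all cases $\pi v+(1-\pi)\theta^2\le C\lambda^2$. With (7), the risk is at most $C\{e_k(G)+k\lambda^2\}$ for every $k\ge1$.

To cover $k=0$, note that (8) is at most $\|G\|_F^2+\pi v$. If $\theta>\lambda/2$, then $\pi v\le C\lambda^2\le4C\|G\|_F^2$. If $\theta\le\lambda/2$, then $\pi\le4v/\lambda^2$, so $\pi v\le C\eta\ell^22^{-\ell}$. Minimizing over $k\ge0$ and using (5),

$$\mathbb E\|\hat\Gamma_b-\Gamma_b\|_F^2\le C\sum_i\min\{s_i(\Gamma_b)^2,\eta J_b\}+C\eta\,\ell^22^{-\ell}.$$

**Step 4. Summing over blocks.** There are at most two blocks for each $\ell$, so the remainders sum to at most $C\eta$. No independence between blocks is needed.

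If $J_b>n$, then $s_i(\Gamma_b)^2\le2\sigma^2\le2\eta J_b$. The zero estimate on that block therefore costs at most twice its term in (3). Finally, if $n<2^{12}$, then $\|\Gamma\|_F^2\le2^{13}\eta$. ∎

### B.2 Proof of Proposition 4.2

**Step 1. Pooling singular values across bands.** Let $\Theta_l$ consist of the rows of $\Theta$ indexed by $I_l$. Define a nonincreasing sequence by

$$t_k=\Big(\sum_{l\ge0}s_k(\Theta_l)^2\Big)^{1/2}.$$

Let $B$ be a best rank-$k$ approximation of $\Theta$. Each of its bands $B_l$ has rank at most $k$, so

$$\sum_{i>k}t_i^2=\sum_le_k(\Theta_l)\le\sum_l\|\Theta_l-B_l\|_F^2=e_k(\Theta).$$

This holds for all $k\ge0$. Since $\mathcal S$ is solid, $t\in\mathcal S$.

**Step 2. Inserting both spectra.** Let $\Gamma=D_\mu^{1/2}\Theta D_\nu^{1/2}$. Its level-$l$ treatment block $\Gamma_l$ is obtained from $\Theta_lD_\nu^{1/2}$ by deleting columns and multiplying rows by numbers at most $\sqrt{\mu_{2^l}}$. The product inequality gives

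$$s_{2k}(\Gamma_l)^2\le s_{2k-1}(\Gamma_l)^2\le\mu_{2^l}\,\nu_k\,s_k(\Theta_l)^2 .$$

The treatment blocks therefore contribute to (3) at most

$$2\sum_k\sum_l\min\{\mu_{2^l}\nu_ks_k(\Theta_l)^2,\ 2^{l+1}\eta\}.\tag{9}$$

**Step 3. Summing over levels.** Fix $k$ with $w=\nu_kt_k^2>0$, as the other $k$ contribute nothing. Split the levels into two groups.

- If $2^l\eta\le w\mu_{2^l}$, then $2^l\eta\le\rho_\mu(w)$. By geometric summation, these levels contribute at most $4\rho_\mu(w)$ to the inner sum.
- Otherwise $w\mu_{2^l}\le\rho_\mu(w)$. These levels contribute at most $\rho_\mu(w)\sum_ls_k(\Theta_l)^2/t_k^2=\rho_\mu(w)$.

Thus (9) is at most $10\sum_k\rho_\mu(t_k^2\nu_k)\le10\,\mathfrak R_n(\mathcal S)$. The same argument applied to $\Theta^\top$ bounds the user blocks. ∎

### B.3 Proof of Theorem 4.3

Part (a) follows from Propositions 4.1 and 4.2, since $\|\Gamma\|_F=\|\tau\|\le\sigma$.

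**Step 1. A hypercube inside the class.** Fix $s\in\mathcal S$ and $K<\infty$. For each $k\le K$ with $\rho_k:=\rho_\mu(s_k^2\nu_k)>0$, let $j(k)$ attain the maximum defining $\rho_k$. Put $a_k^2=\rho_k/j(k)$, so that $a_k^2\le\eta$.

For signs $\omega_{jk}$, set $\Gamma^\omega_{jk}=\omega_{jk}a_k$ for these $k$ and for $j\le j(k)$. Set all other entries to zero. Column $k$ of the corresponding $\Theta^\omega$ has squared norm

$$\sum_{j\le j(k)}\frac{a_k^2}{\mu_j\nu_k}\le\frac{\rho_k}{\mu_{j(k)}\nu_k}\le s_k^2 .$$

Keeping only the first $k$ columns shows that $e_k(\Theta^\omega)\le\sum_{i>k}s_i^2$ for all $k\ge0$. By solidity, $f_{\Gamma^\omega}\in\mathcal T(\mathcal S)$.

**Step 2. Testing each sign.** Flipping $\omega_{jk}$ changes the law of the sample by a Kullback–Leibler divergence of $4na_k^2/\sigma^2\le4$. Under a uniform prior on $\omega$, any guess of $\omega_{jk}$ is therefore wrong with probability at least $e^{-4}/4$. By Bessel's inequality,

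$$\|\tilde\tau-f_{\Gamma^\omega}\|^2\ge\sum_{k}\sum_{j\le j(k)}a_k^2\,1\{\operatorname{sign}\langle\tilde\tau,u_jv_k\rangle\ne\omega_{jk}\}.$$

So the worst-case risk is at least $\frac14e^{-4}\sum_{k\le K}\rho_k$. Let $K\to\infty$, repeat the construction with rows in place of columns, and take the supremum over $s$. This proves (b) with $c=e^{-4}/8$.

**Step 3. Matching the bounds.** Under the condition in (c), the Gaussian models in (b) satisfy Assumption 3.1, so the lower bound applies. If $\mathfrak R_n(\mathcal S)\ge\eta$, part (a) gives the upper bound.

For the remaining case, note that $(\|s\|_2,0,0,\dots)\in\mathcal S$ whenever $s\in\mathcal S$. Since $\rho_\nu$ is continuous, we always have

$$\min\{\eta,\beta\nu_1\}\le\rho_\nu(\beta)\le\mathfrak R_n(\mathcal S).\tag{10}$$

If $\mathfrak R_n(\mathcal S)<\eta$, this gives $\|\tau\|^2\le\beta\nu_1\le\mathfrak R_n(\mathcal S)$ on the whole class, and the zero estimator suffices. ∎

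### B.4 Proof of Theorem 4.4

Let $\psi(x)=(\sqrt{\nu_k}v_k(x))_k$ and $u(z)=(u_j(z))_j$. Put $\Sigma=\mathbb E\psi\psi^\top=D_\nu$ and $F=D_\mu^{1/2}\Theta$. Then

$$\tau=u^\top F\psi,\qquad\|\psi\|_2\le1,\qquad\|F\|_F^2\le\beta,\qquad\|F\psi(x)\|_2^2=\int\tau(z,x)^2P_Z(dz)\le\sigma^2.$$

Set $\gamma=48\log n/n$ and $\varepsilon=\mathfrak R_n(\mathcal S)+\beta\gamma$.

**Step 1. The estimator.** Split the data into three parts of size $n$. Let $\hat\Sigma_1$ and $\hat\Sigma_2$ be the averages of $\psi\psi^\top$ over the first two parts. Let $\hat\nu_j$ be the decreasing eigenvalues of $\hat\Sigma_1$, and let $p$ be the number of $j$ with $\beta\hat\nu_j>j\eta$.

Choose an isometry $U:\mathbb R^p\to\ell_2$ onto the leading $p$-dimensional eigenspace of $\hat\Sigma_1$ such that

$$S=U^\top(\hat\Sigma_2+\gamma I)U=\operatorname{diag}(\lambda_1,\dots,\lambda_p),\qquad\lambda_1\ge\dots\ge\lambda_p.$$

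Run Algorithm 1 on the third part, using $\hat v=S^{-1/2}U^\top\psi$ in place of $(v_k)$ in (4). Output $u^\top\hat\Gamma\hat v$, clipped to $[-2\sigma,2\sigma]$. As in kernel principal component analysis, this requires only the inner products $\langle\psi(x),\psi(x')\rangle=\mathcal K_h(x,x')$.

**Step 2. A good event.** For $i=1,2$, let $\mathcal E_i$ be the event

$$\tfrac12(\Sigma+\gamma I)\preceq\hat\Sigma_i+\gamma I\preceq\tfrac32(\Sigma+\gamma I).$$

Apply matrix Bernstein to $\pm(\phi\phi^\top-\mathbb E\phi\phi^\top)$, where $\phi=(\Sigma+\gamma I)^{-1/2}\psi$. Take $\bar b=\bar v=\bar k=1/\gamma$ and $t=3\log n$. The deviation level is $8^{-1/2}+1/48<1/2$, and each of the four tail probabilities is at most $1/(8n^2)$.

So $\mathcal E=\mathcal E_1\cap\mathcal E_2$ fails with probability at most $1/n$. By clipping, its complement contributes at most $16\eta$ to the risk. Clipping never increases the error.

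On $\mathcal E_1$ we have $\hat\nu_j\le\frac32\nu_j+\frac12\gamma$, so $\min\{j\eta,\beta\hat\nu_j\}\le\frac32\rho_\nu(\beta)+\frac12\beta\gamma$ for every $j$. Using this at $j=p$ and $j=p+1$, together with (10),

$$p\eta\le2\varepsilon,\qquad\beta(\hat\nu_{p+1}+\gamma)\le2\varepsilon.$$

Let $W=I-UU^\top$. On $\mathcal E$ we have $\Sigma\preceq2(\hat\Sigma_1+\gamma I)$ and $\hat\Sigma_2\preceq3(\hat\Sigma_1+\gamma I)$. Hence

$$\|FW\Sigma^{1/2}\|_F^2\le4\varepsilon,\qquad\|FW\hat\Sigma_2^{1/2}\|_F^2\le6\varepsilon.\tag{11}$$

**Step 3. The target of the algorithm.** Condition on the first two parts, within $\mathcal E$. Then $\mathbb E\hat v\hat v^\top\preceq2I$, so $\|u^\top A\hat v\|^2\le2\|A\|_F^2$. The moment arrays have mean $\tilde\Gamma=F\Sigma US^{-1/2}$, and their variances are at most $8t^2\eta\|A\|_F^2$. Since $\langle\tilde\Gamma,A\rangle=\langle\tau,u^\top A\hat v\rangle$, we also have $\|\tilde\Gamma\|_F^2\le2\sigma^2$. Proposition 4.1 thus applies with target $\tilde\Gamma$.

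Let $\Gamma'=FUS^{1/2}$. Then $\tau-u^\top\Gamma'\hat v=u^\top FW\psi$, and (11) gives

$$\|u^\top\hat\Gamma\hat v-\tau\|\le\sqrt2\,\|\hat\Gamma-\Gamma'\|_F+2\sqrt\varepsilon.\tag{12}$$

Next,

$$\tilde\Gamma-\Gamma'=F(\Sigma-\hat\Sigma_2)US^{-1/2}+FW\hat\Sigma_2US^{-1/2}-\gamma FUS^{-1/2}.$$

The third term has squared norm at most $\gamma\beta$. The second has squared norm at most $6\varepsilon$, by (11) and because $\hat\Sigma_2^{1/2}US^{-1/2}$ is a contraction.

For the first term, put $H=U\{U^\top(\Sigma+\gamma I)U\}^{-1}U^\top$. This depends only on the range of $U$, and hence only on the first part of the data. On $\mathcal E_2$ we have $US^{-1}U^\top\preceq2H$. Given the first part alone,

$$\mathbb E\|F(\Sigma-\hat\Sigma_2)H^{1/2}\|_F^2\le\frac1n\mathbb E\big[\|F\psi\|_2^2\,\psi^\top H\psi\big]\le\eta\operatorname{tr}(H\Sigma)\le\eta p.$$

Since $\eta p\le2\varepsilon$ on $\mathcal E_1$, we conclude that

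$$\mathbb E\big[1_{\mathcal E}\|\tilde\Gamma-\Gamma'\|_F^2\big]\le C\varepsilon.\tag{13}$$

**Step 4. Bounding the oracle.** On $\mathcal E$ we have $\lambda_k\le\frac32(\nu_k+\gamma)$. So $\sqrt{\lambda_k}=2c_k(\sqrt{\nu_k}+\sqrt\gamma)$ for some $c_k\in[0,1]$. Let $\Theta'=\Theta U\operatorname{diag}(c_k)$. Its singular values are at most those of $\Theta$, so $s(\Theta')\in\mathcal S$, and

$$\Gamma'=2D_\mu^{1/2}\Theta'D_\nu^{1/2}+2\sqrt\gamma\,D_\mu^{1/2}\Theta'.$$

The last term has squared norm at most $4\gamma\beta$. By (3), $\Lambda_n(2A+A')\le8\Lambda_n(A)+2\|A'\|_F^2$. Proposition 4.2 and (13) now give $\mathbb E[1_{\mathcal E}\Lambda_n(\tilde\Gamma)]\le C\varepsilon$. Combining Proposition 4.1 with (12) and (13) completes the proof. ∎

### B.5 Proof of Theorem 4.5

Let $D=\lfloor\Omega/\eta\rfloor+1$ and $\mathcal M_D=\{B:\operatorname{df}(B)\le D\}$. This is a closed cone in a finite-dimensional space, and $\mathcal M_D-\mathcal M_D\subseteq\mathcal M_{2D}$. By (3), some $B^*\in\mathcal M_D$ has $\|\Gamma-B^*\|_F^2\le\Omega$.

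**Step 1. A net.** The number of rank patterns $(k_b)$ with $\sum_bJ_bk_b\le2D$ is at most

$$e^{2D}\prod_b(1-e^{-J_b})^{-1}\le Ce^{2D}.$$

Each pattern has at most $D$ active blocks. A unit array with that pattern is $\sum_bw_bA_b$, where $w$ is a unit vector and each $A_b$ has unit norm and rank at most $k_b$. Taking $\frac14$-nets for $w$ and for each $A_b$ gives a $\frac12$-net with at most $9^D36^{6D}$ elements.

The unit sphere of $\mathcal M_{2D}$ therefore has a $\frac12$-net $\mathcal N$ of unit arrays with $\log|\mathcal N|\le C_1D$, where $C_1$ is universal. In particular,

$$\|B\|_F\le2\max_{A\in\mathcal N}|\langle B,A\rangle|\qquad(B\in\mathcal M_{2D}).\tag{14}$$

**Step 2. Medians.** Let $L=\lceil32(C_1D+\log(1/\delta))\rceil$. If $L>n$, output zero. Its error is at most $\sigma^2\le L\eta$, as required.

Otherwise form $L$ disjoint groups of size $N=\lfloor n/L\rfloor\ge n/(2L)$. For $A\in\mathcal N$, let $\hat\theta_A$ be the median of the group averages of $(y-\hat m(x))f_A$.

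Call a group *good for $A$* if its average of $(y-m_0(x))f_A$ is within $4\sigma/\sqrt N$ of $\langle\Gamma,A\rangle$, and its average of $f_A^2$ is at most $16$. By the inequalities of Chebyshev and Markov, each group is good with probability at least $7/8$. By Hoeffding's inequality, with probability at least $1-|\mathcal N|e^{-L/32}\ge1-\delta$, every $A\in\mathcal N$ has at least $3L/4$ good groups. We work on this event, which does not involve $\hat m$.

Put $\Delta^2=\frac1n\sum_i(\hat m(x_i)-m_0(x_i))^2$. At most $L/8$ groups have an average of $(\hat m-m_0)^2$ above $16\Delta^2$. Applying Cauchy–Schwarz on the remaining good groups, of which there are at least $5L/8$, gives

$$|\hat\theta_A-\langle\Gamma,A\rangle|\le\zeta:=4\sigma/\sqrt N+16\Delta\qquad(A\in\mathcal N).$$

**Step 3. Fitting.** Let $\hat B$ minimize $\max_{A\in\mathcal N}|\langle B,A\rangle-\hat\theta_A|$ over $\mathcal M_D$. A minimizer exists by (14). The objective at $B^*$ is at most $\zeta+\sqrt\Omega$, so (14) gives $\|\hat B-B^*\|_F\le4(\zeta+\sqrt\Omega)$. Take $\tilde\tau=f_{\hat B}$ and use $\sigma^2/N\le2L\eta\le C\{\Omega+\eta\log(e/\delta)\}$. ∎

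### B.6 Proof of Corollary 4.6

Every block of $\Gamma$ has rank at most $r$. Treatment blocks vanish unless $2^l\le d_1$, and user blocks vanish unless $2^l\le d_2$. Hence

$$\Lambda_n(\Gamma)\le\eta\operatorname{df}(\Gamma)\le4rd\eta.\tag{15}$$

Part (b) is Theorem 4.5 with $m_0=m$, $\Omega=4rd\eta$ and $\delta=e^{-d\log d}$.

For (a), take two disjoint subsets $\mathcal I,\mathcal I'$ of batch $t$, each of size $N=\lfloor n/(4t^2)\rfloor\ge n/(8t^2)$. Replace (4) by

$$(Y_t)_{jk}=\frac{d_2}{N^2}\sum_{i\in\mathcal I,\ i'\in\mathcal I'}1\{x_i=x_{i'}\}(y_i-y_{i'})\,u_j(z_i)v_k(x_i).$$

The baseline cancels. Write $\xi=y-m(x)$, so that $\mathbb E[\xi\mid x]=0$. For $\|A\|_F=1$, the quantity $\langle Y_t,A\rangle$ is a two-sample U-statistic with kernel

$$h(o,o')=d_2\,1\{x=x'\}(\xi-\xi')f_A(z,x),$$

where $o$ and $o'$ are the two observations. Since $f_A$ is centered in $z$,

$$\mathbb E[h\mid o]=\xi f_A(z,x),\qquad\mathbb E[h\mid o']=\int\tau(z,x')f_A(z,x')\,P_Z(dz).$$

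Both have mean $\langle\Gamma,A\rangle$ and second moment at most $\sigma^2$. Also $\mathbb Eh^2\le2d_2\sigma^2$. Terms sharing no index are independent, so for $n\ge d_2$,

$$\operatorname{Var}\langle Y_t,A\rangle\le\frac{2\sigma^2}N+\frac{2d_2\sigma^2}{N^2}\le(16t^2+128t^4)\eta\le144t^4\eta .$$

Now apply Proposition 4.1, followed by (15) or Proposition 4.2. ∎

### B.7 Proof of Corollary 5.1

Mean outcomes lie within $\sigma$ of $m_0(x)$, so each round has regret at most $2\sigma$. After exploration, the regret for user $x$ is at most

$$2\max_z|\hat\tau(z,x)-\tau(z,x)|\le2\Big(d_1\int(\hat\tau-\tau)^2(z,x)\,P_Z(dz)\Big)^{1/2}.$$

Jensen's inequality and Proposition 4.1 give the first claim. For the second, use (15) with $n=\lceil T^{2/3}(rdd_1)^{1/3}\rceil$. If this exceeds $T$, the trivial bound $2\sigma T$ suffices. ∎

### B.8 Proof of Corollary 6.1

*Cases (i) and (ii).* Bounding a minimum by a weighted geometric mean gives

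$$\rho_\mu(w)+\rho_\nu(w)\lesssim\eta\,(w/\eta)^{1/(2\alpha+1)}.$$

For $w\gtrsim\eta$, the choice $j=\lceil(w/\eta)^{1/(2\alpha+1)}\rceil$ shows that $\rho_\mu(w)$ has exactly this order. Hence

$$\mathfrak R_n(\mathcal S)\lesssim\eta\sup_{s\in\mathcal S}\sum_k(s_k^2k^{-2\alpha}/\eta)^{1/(2\alpha+1)}.$$

In (i), use $s_k\le Rk^{-1/q}$. The resulting series converges because $2\alpha+2/q>2\alpha+1$. The sequence $(R,0,\dots)$ gives the lower bound.

In (ii), let $H_r=\sum_{k\le r}1/k$. Hölder's inequality bounds the sum by $\kappa^{1/(2\alpha+1)}H_r^{2\alpha/(2\alpha+1)}$, with equality at $s_k^2=R^2/(kH_r)$. For that sequence, $s_k^2\nu_k\gtrsim R^2r^{-2\alpha-2}\ge\eta$ for $k\le r$, so the lower estimate of $\rho_\mu$ applies to every term.

*Case (iii).* Here $\rho_\mu(w)\asymp\eta\log(1+w/\eta)$, and likewise for $\rho_\nu$. For the upper estimate, use $\rho_\mu(w)\le w\mu_1$ when $w\le\eta$, and otherwise split at $j=\alpha^{-1}\log(w/\eta)$. For the lower estimate, take $j=\lceil(2\alpha)^{-1}\log(1+w/\eta)\rceil$.

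Since $s_k\le R$,

$$\mathfrak R_n(\mathcal S)\lesssim\eta\sum_{k\le r}\log\big(1+\kappa e^{-(\alpha\wedge\alpha')k}\big)\lesssim\eta\min\{r,\log\kappa\}\log\kappa.$$

Conversely, take $s_k=RK^{-1/q}$ for $k\le K=\min\{r,\lceil\log\kappa/(4\alpha')\rceil\}$. Then $s_k^2\nu_k\gtrsim\eta\sqrt\kappa$, so each of the $K$ terms is at least of order $\eta\log\kappa$.

*Case (iv).* Up to a factor of two, the sum in (2) is $\sum_{k\le r\wedge p_2}\min\{p_1\eta,s_k^2\}$. Bounding each term by $p_1\eta$, by $s_k\sqrt{p_1\eta}$ or by $s_k^2$ gives the three upper bounds. Taking $s_k=R/K$ for $k\le K=\min\{r,p_2,\lceil R/\sqrt{p_1\eta}\rceil\}$ attains their minimum within a factor of four. ∎
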